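\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Ph}{\mathcal P_h}
\newcommand{\Ih}{\mathcal I_h}
\newcommand{\Wh}{\mathbb W_h}
\newcommand{\hh}{\mathsf h}
\newcommand{\kk}{\mathsf k}
\newcommand{\eps}{\varepsilon_h}
\newcommand{\tU}{\widetilde U}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Sharp estimates for parabolic control with measure data]
{Sharp error estimates for parabolic optimal control problems with measure data in time on a nonconvex polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a box-constrained control problem for the heat equation whose source is a measure in time with values in $L^2(\Omega)$. The domain is a polygon with one re-entrant angle $\pi/\beta\in(\pi,2\pi)$. The scheme uses linear elements on a fixed shape-regular mesh of size $h$, piecewise constant controls, and the implicit Euler method with arbitrary steps of length at most $k$. In the space-time $L^2$-norm we prove the orders $h+k^{1/2}$ for the state, $h+k$ for the control and $h^{2\beta}+k$ for the co-state, with no relation between $h$ and $k$. The earlier bound for all three variables was $h^{2\alpha}k^{-1/2}+k^{1/2}+h^{\alpha}$ with $\alpha<\beta$. Lower bounds show that on quasi-uniform grids none of the three estimates can be improved in the worst case over the data. We also derive a posteriori upper bounds and prove that on quasi-uniform meshes they decay at the same three rates.
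\end{abstract}

\maketitle

\emph{Mathematics subject classification}: 49M25, 49K20, 65M15, 65M60.

\emph{Key words.} Parabolic optimal control, measure data, re-entrant corner, finite element method, sharp a priori estimates, a posteriori estimates.

\section{Introduction}

We determine the worst-case orders of convergence of the standard finite element scheme for the control problem
\begin{equation}\label{cost}
\min_{u\in U_{ad}}J(y,u):=\frac12\int_0^T\|y-y_d\|_{L^2(\Omega)}^2\,dt+\frac\Lambda2\int_0^T\|u\|_{L^2(\Omega)}^2\,dt,
\end{equation}
in which the state $y$ solves
\begin{equation}\label{state}
\begin{cases}
\partial_ty-\Delta y=\sigma\tau+u&\text{in }\Omega_T:=\Omega\times(0,T],\\
y=0&\text{on }\partial\Omega\times(0,T],\\
y(\cdot,0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
and the control $u$ ranges over
\begin{equation}\label{Uad}
U_{ad}:=\{u\in L^2(\Omega_T):u_a\le u\le u_b\text{ a.e.}\}.
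\end{equation}
Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with exactly one re-entrant corner. Its angle is $\omega\in(\pi,2\pi)$, and $\beta:=\pi/\omega\in(\frac12,1)$. The data are $y_0\in L^2(\Omega)$, $y_d\in L^2(\Omega_T)$, a finite real Borel measure $\tau$ on $[0,T]$, a $|\tau|$-integrable function $\sigma:[0,T]\to L^2(\Omega)$, and real numbers $\Lambda>0$ and $u_a<u_b$. The scheme combines linear elements of size $h$, piecewise constant controls, and implicit Euler steps of length at most $k$.

For convex domains and regular data, Meidner and Vexler \cite{MV} proved the order $h^2+k$ for the state equation and $h+k$ for piecewise constant controls. A source that is a measure in time can make the state jump. Estimates of order $h+k^{1/2}$ for such state equations on convex domains are due to Gong \cite{Gong}; see Gong and Liang \cite{GL} for a Petrov--Galerkin scheme and measure-valued controls. Shakya and Sinha \cite{SS1,SS2} gave a priori and a posteriori analyses of control problems with measure data.

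A re-entrant corner causes a second loss of regularity. Chatzipantelidis, Lazarov, Thom\'ee and Wahlbin \cite{CLTW} showed that it lowers the spatial $L^2$-order for the heat equation from $2$ to $2\beta$, and that local refinement restores it. Related results are in \cite{LML,SW}, and elliptic control problems on such domains are treated in \cite{ARW}. Gao and Huang \cite{GH} recently obtained $L^2$-estimates for stationary problems with measure sources in which nonconvexity costs at most a logarithmic factor.

The two difficulties were first combined, as far as we know, by Shakya \cite{Sh}. For quasi-uniform grids in space and time, continuous $\sigma$ and $y_d\in H^1(0,T;L^2(\Omega))$, Theorems 4.2--4.4 of \cite{Sh} bound the $L^2(\Omega_T)$-errors of the state, the control and the co-state by
\begin{equation}\label{old}
C\big(h^{2\alpha}k^{-1/2}+k^{1/2}+h^\alpha\big),\qquad \tfrac12<\alpha<\beta.
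\end{equation}
We know of no better estimate for \eqref{cost}--\eqref{Uad}. Let $\phi$ be the co-state and $(Y,U,\Phi)$ the discrete solution. For the same scheme, on any shape-regular mesh that is fixed in time and with arbitrary time steps, Theorem \ref{main} gives
\begin{equation}\label{new}
\begin{aligned}
\|y-Y\|_{L^2(\Omega_T)}&\le C(h+k^{1/2}),\\
\|u-U\|_{L^2(\Omega_T)}&\le C(h+k),\\
\|\phi-\Phi\|_{L^2(\Omega_T)}&\le C(h^{2\beta}+k).
\end{aligned}
\end{equation}
Thus the state converges at the order known for convex domains, the co-state at the order known for regular data, and the order for the control is affected by neither the corner nor the measure. On an $L$-shaped domain the spatial orders are $1$, $1$ and $4/3$, whereas \eqref{old} stays below $2/3$ for every choice of $k$. On graded meshes the last bound becomes $C(h^2+k)$. Theorem \ref{lower} shows that \eqref{new} is sharp on quasi-uniform grids.

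The usual nonsmooth data bound $C\min\{1,h^{2\beta}/t\}$ yields only $h^\beta$ for the state. We apply the resolvent method of Fujita and Mizutani \cite{FM} (see also \cite{CLTW,LML}), and use in both the primal and the dual problem that the coefficient of the corner singularity decays with the time frequency. This decay is classical, cf.\ \cite{Gr}. Because $\beta>\frac12$, Plancherel's theorem then returns the full order $h$. For the co-state we estimate the composition of the forward and backward solution operators directly, so the state error never enters. The comparison with an auxiliary discrete control follows the idea of Meyer and R\"osch \cite{MR}.

We also treat a posteriori estimates, again for a fixed mesh. The bound in \cite[Theorem 5.6]{Sh} is formulated for meshes that may change in time. It requires a hypothesis involving the unknown control, and it contains the unweighted error in $y_0$, which has no rate for $y_0\in L^2(\Omega)$. Our bounds need no such hypothesis, and on quasi-uniform meshes they have the orders \eqref{new}. To achieve this for the state, we measure the corner part of the residual in $L^{2/(2-\beta)}(0,T)$.

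Section 2 collects the regularity results and Section 3 describes the scheme. The a priori and a posteriori estimates are proved in Sections 4 and 5. Section 6 contains the examples that give the lower bounds.

\section{Notation and wellposedness}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and use $\|\cdot\|$ also for the operator norm on this space. The norm of $L^p(0,T;L^2(\Omega))$ is $\|\cdot\|_p$, that of $L^2(0,T;L^1(\Omega))$ is $\|\cdot\|_{L^2(L^1)}$, and the inner product of $L^2(\Omega_T)$ is $(\cdot,\cdot)_{\Omega_T}$. In Sections 2--5 the positive constants $C,c$ depend only on $\Omega$, $T$, $\Lambda$ and the constants in the mesh conditions that are assumed.

Let $A=-\Delta$ with domain $D(A)=\{v\in H_0^1(\Omega):\Delta v\in L^2(\Omega)\}$ and smallest eigenvalue $\lambda_1>0$. Choose polar coordinates at the re-entrant corner and $r_0>0$ such that $\Omega\cap\{r<2r_0\}$ is the sector $0<r<2r_0$, $0<\theta<\omega$. Put
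\[
\psi=\chi(r)\,r^\beta\sin\beta\theta,
\]
where $\chi$ is smooth, equal to one on $[0,r_0]$ and supported in $[0,2r_0)$. Then $\psi\in D(A)$ and $|D^m\psi|\le Cr^{\beta-m}$ for $m=0,1,2$. We use the following classical decomposition \cite[Chapter 2]{Gr}. Every $v\in D(A)$ can be written uniquely as
\begin{equation}\label{dec}
v=v_R+\kappa(v)\psi,\qquad v_R\in H^2(\Omega)\cap H_0^1(\Omega),\qquad
\|v_R\|_{H^2(\Omega)}+|\kappa(v)|\le C\|Av\|.
\end{equation}
In particular,
\begin{equation}\label{W21}
\|v\|_{W^{2,1}(\Omega)}+\|v\|_{L^\infty(\Omega)}\le C\|Av\|.
\end{equation}

\begin{lemma}\label{kappa}
For $v\in D(A)$ we have $|\kappa(v)|\le C\|\nabla v\|^{1-\beta}\|Av\|^\beta$.
\end{lemma}

\begin{proof}
Let $v\ne0$ and $0<R\le r_0$. Consider the distance from the constant vector fields in $L^2(\Omega\cap\{r<R\})$. For $\nabla\psi$ it equals $c_0R^\beta$ with $c_0>0$, by homogeneity. For $\nabla v_R$ it is at most $CR\|Av\|$, by the scaled Poincar\'e inequality. Hence
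\[
c_0|\kappa(v)|R^\beta\le\|\nabla v\|+CR\|Av\|.
\]
Take $R=r_0\lambda_1^{1/2}\|\nabla v\|/\|Av\|$, which does not exceed $r_0$.
\end{proof}

Let $\Mc$ be the space of $L^2(\Omega)$-valued Borel measures $f$ on $[0,T]$ with finite total variation $\|f\|_\Mc=|f|([0,T])$. Its pairing with $C([0,T];L^2(\Omega))$ is written $\langle f,z\rangle$. We identify a function $g$ with the measure $g\,dt$, and absorb the initial value into the source by setting
\[
\mu:=\sigma\tau+y_0\delta_0\in\Mc,\qquad M:=\|\mu\|_\Mc+\|y_d\|_2+|u_a|+|u_b|.
\]
For $f\in\Mc$ and $g\in L^2(\Omega_T)$ define
\[
Sf(t)=\int_{[0,t]}e^{-(t-s)A}\,df(s),\qquad S^*g(s)=\int_s^Te^{-(t-s)A}g(t)\,dt.
\]
Then $\|Sf\|_\infty\le\|f\|_\Mc$, and $(Sf,g)_{\Omega_T}=\langle f,S^*g\rangle$ by Fubini's theorem. This identity says that $S(\mu+u)$ is the transposition solution of \eqref{state}.

Every $f\in\Mc$ has the form $df(s)=v(s)\,d|f|(s)$ with $\|v(s)\|=1$. By Minkowski's inequality, it therefore suffices to prove bounds in terms of $\|f\|_\Mc$ for the integral operators below when $f=v\delta_s$ with $\|v\|=1$ and $s\in[0,T]$. We call such a measure a \emph{unit impulse}.

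\begin{proposition}\label{reg}
Let $g\in L^2(\Omega_T)$. If $z=Sg$ or $z=S^*g$, then $z\in C([0,T];H_0^1(\Omega))$ and
\begin{equation}\label{reg1}
\|\partial_tz\|_2+\|Az\|_2+\|\nabla z\|_\infty+\|\kappa(z)\|_{L^{2/\beta}(0,T)}\le C\|g\|_2.
\end{equation}
If $z=S^*Sg$, then $z\in C([0,T];D(A))$ and
\begin{equation}\label{reg2}
\|\partial_tz\|_\infty+\|Az\|_\infty+\|\nabla\partial_tz\|_2\le C\|g\|_2.
\end{equation}
\end{proposition}

\begin{proof}
The continuity and the first three terms of \eqref{reg1} are the standard energy estimate for a positive self-adjoint operator. The fourth term is bounded by these and Lemma \ref{kappa}.

Now let $w=Sg$ and $z=S^*w$. Differentiating $z(t)=\int_0^{T-t}e^{-sA}w(t+s)\,ds$ gives
\[
\partial_tz=S^*\partial_tw-e^{-(T-t)A}w(T).
\]
Both terms are bounded by $C\|g\|_2$ in $C([0,T];L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$. Since $Az=\partial_tz+w$, we obtain \eqref{reg2}.
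\end{proof}

Let $P(x)=\min\{u_b,\max\{u_a,x\}\}$. This function is nondecreasing and $1$-Lipschitz, so
\begin{equation}\label{mono}
(P(x)-P(x'))^2\le(x-x')(P(x)-P(x')).
\end{equation}

\begin{lemma}
Problem \eqref{cost}--\eqref{Uad} has a unique solution. It is characterized by
\begin{equation}\label{opt}
y=S(\mu+u),\qquad\phi=S^*(y-y_d),\qquad u=P(-\phi/\Lambda),
\end{equation}
and
\begin{equation}\label{regphi}
\|\partial_t\phi\|_2+\|A\phi\|_2+\|\nabla\phi\|_2\le CM.
\end{equation}
\end{lemma}

\begin{proof}
The reduced cost is a continuous, strongly convex quadratic functional with gradient $\Lambda u+\phi$, and $U_{ad}$ is nonempty, closed and convex. This gives existence, uniqueness and \eqref{opt}. The bound follows from \eqref{reg1}.
\end{proof}

\section{Finite element discretization}

Let $\mathcal T_h$ be a conforming shape-regular triangulation of $\Omega$ with interior edges $\mathcal E_h$. We write $h_K$ and $h_e$ for the diameters of triangles and edges, $h=\max h_K$, and $\hh$ for the function equal to $h_K$ on $K$. Let $\Wh\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $\Ph$ the $L^2$-projection onto it, and $\Ih$ the nodal interpolant. The operator $A_h$ on $\Wh$ is defined by $(A_hv_h,w_h)=(\nabla v_h,\nabla w_h)$. The resolution of the corner is measured by
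\[
\eps:=h+\|\hh^{-1}(\psi-\Ih\psi)\|+\|\nabla(\psi-\Ih\psi)\|.
\]
We call the meshes \emph{graded} if, for some fixed $\gamma\in(0,\beta)$,
\begin{equation}\label{graded}
h_K\le Ch\,(\max\nolimits_Kr)^{1-\gamma}\qquad\text{for all }K\in\mathcal T_h.
\end{equation}

\begin{lemma}\label{interp}
We always have $\eps\le Ch^\beta$, and $\eps\le Ch$ on graded meshes. For $v\in D(A)$,
\begin{equation}\label{int}
\|\hh^{-1}(v-\Ih v)\|+\|\nabla(v-\Ih v)\|
\le C\big(h\|Av\|+\eps\|\nabla v\|^{1-\beta}\|Av\|^\beta\big)\le C\eps\|Av\|.
\end{equation}
\end{lemma}

\begin{proof}
Consider the squares of the two norms in $\eps$. A bounded number of triangles touch the corner, and each contributes at most $Ch_K^{2\beta}$. On any other triangle shape regularity gives $h_K\le Cr$, and the contribution is at most $C\int_Kh_K^2r^{2\beta-4}\,dx$. The first claim follows from
\[
\int_\Omega\min\{h,r\}^2r^{2\beta-4}\,dx\le Ch^{2\beta}.
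\]
Under \eqref{graded} the triangles at the corner satisfy $h_K^\beta\le Ch^{\beta/\gamma}\le Ch$, and the others contribute at most $Ch^2\int_\Omega r^{2\beta-2\gamma-2}\,dx\le Ch^2$. Finally, \eqref{int} follows from \eqref{dec}, the usual interpolation estimate for $v_R$, and Lemma \ref{kappa}.
\end{proof}

Let $0=t_0<\dots<t_N=T$ be any partition, with $I_1=[0,t_1]$ and $I_n=(t_{n-1},t_n]$ for $n\ge2$. Put $k_n=t_n-t_{n-1}$ and $k=\max k_n$, and let $\kk$ equal $k_n$ on $I_n$. The operators $\Pi_h$ and $\Pi_k$ take mean values over the triangles and over the time intervals, and $\Pi=\Pi_h\Pi_k$.

For $f\in\Mc$ let $S_{hk}f$ be the function equal to $Y^n\in\Wh$ on $I_n$, where
\begin{equation}\label{scheme}
Y^n-Y^{n-1}+k_nA_hY^n=\Ph f(I_n),\quad n=1,\dots,N,\qquad Y^0=0.
\end{equation}
The discrete problem is to minimize $J(S_{hk}(\mu+U),U)$ over all $U\in U_{ad}$ with $\Pi U=U$. Since $\mu(I_1)$ contains $y_0$, this is the scheme of \cite{Sh} on a fixed mesh. (There $y_d$ is replaced by $\Pi_ky_d$, which changes the cost by a constant.) As in the continuous case, the unique solution is characterized by
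\begin{equation}\label{dopt}
Y=S_{hk}(\mu+U),\qquad\Phi=S_{hk}^*(Y-y_d),\qquad U=P(-\Pi\Phi/\Lambda).
\end{equation}
The value $\Phi^n$ of $\Phi$ on $I_n$ satisfies
\begin{equation}\label{dadj}
\Phi^n-\Phi^{n+1}+k_nA_h\Phi^n=\int_{I_n}\Ph(Y-y_d)\,dt,\qquad\Phi^{N+1}=0.
\end{equation}
We also use the post-processed control $\tU:=P(-\Phi/\Lambda)$ of \cite{MR}.

On an eigenspace of $A_h$ with eigenvalue $\lambda$, the operator $S_{hk}$ acts by integration against the scalar kernel
\[
e_\lambda^k(t,s)=
\begin{cases}\prod_{j=m}^n(1+\lambda k_j)^{-1},&n\ge m,\\0,&n<m,\end{cases}
\qquad t\in I_n,\ s\in I_m.
\]
Fix $s\in I_m$ and put $w^n=e_\lambda^k(t_n,s)$. Summing the scalar version of \eqref{scheme} gives
\begin{equation}\label{mass}
w^n+\lambda\sum_{j=m}^nk_jw^j=1\qquad(n\ge m).
\end{equation}

\begin{lemma}\label{stab}
Each of $\|S_{hk}f\|_\infty$, $\|\nabla S_{hk}f\|_2$ and $\|\kk^{1/2}A_hS_{hk}f\|_2$ is at most $\|f\|_\Mc$. Moreover, $\|S_{hk}^*g\|_\infty\le\|g\|_1$ and $\|A_hS_{hk}^*g\|_2\le\|g\|_2$.
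\end{lemma}

\begin{proof}
By \eqref{mass}, $0\le w^n\le1$ and $\sum_n\lambda k_nw^n\le1$. Hence $\sum_n\lambda k_n(w^n)^2\le1$ and $\sum_n(\lambda k_nw^n)^2\le1$. Expansion in an orthonormal eigenbasis of $A_h$ gives the first three bounds for unit impulses. The fourth follows from $0\le e^k_\lambda\le1$. The kernel $\lambda e_\lambda^k$ has integral at most one in $t$, and also in $s$ by reversal of time. Schur's test gives the last bound.
\end{proof}

\section{A priori error estimates}

Throughout this section we put $\varrho:=\eps^2+k$. Since $2\beta>1$, Lemma \ref{interp} shows that
\begin{equation}\label{rho}
h^2+k\le\varrho\le C(h^{2\beta}+k)\le C(h+k).
\end{equation}
The first lemma treats the space discretization. Its essential feature is the decaying factor that multiplies $\eps^2$.

\begin{lemma}\label{res}
Let $\Sigma=\{\zeta\in\mathbb C:|\arg\zeta|\le3\pi/4\}\cup\{0\}$ and $F(\zeta)=(\zeta+A)^{-1}-(\zeta+A_h)^{-1}\Ph$. Then
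\[
\|F(\zeta)\|\le C\min\big\{|\zeta|^{-1},\ h^2+\eps^2(1+|\zeta|)^{\beta-1}\big\},\qquad\zeta\in\Sigma.
\]
In particular, $\|F(\zeta)\|\le C\eps^2$ on $\Sigma$.
\end{lemma}

\begin{proof}
We work with complex-valued functions. For $\zeta\in\Sigma$ and $\lambda\ge0$ we have $|\zeta+\lambda|\ge c(|\zeta|+\lambda)$. The spectral theorem gives $\|F(\zeta)\|\le C|\zeta|^{-1}$, which proves the lemma when $|\zeta|\ge h^{-2}$.

Let $|\zeta|\le h^{-2}$. Put $a(v,w)=\zeta(v,w)+(\nabla v,\nabla w)$ and $\|v\|_\zeta^2=|\zeta|\|v\|^2+\|\nabla v\|^2$. Then $|a(v,w)|\le\|v\|_\zeta\|w\|_\zeta$ and $|a(v,v)|\ge c\|v\|_\zeta^2$. For $v=(\zeta+A)^{-1}q$ the spectral theorem gives
\[
\|Av\|\le C\|q\|,\qquad\|\nabla v\|\le C(1+|\zeta|)^{-1/2}\|q\|.
\]
Since $|\zeta|^{1/2}\le\hh^{-1}$, estimate \eqref{int} yields
\begin{equation}\label{appz}
\|v-\Ih v\|_\zeta\le Cm_\zeta\|q\|,\qquad m_\zeta:=h+\eps(1+|\zeta|)^{(\beta-1)/2}.
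\end{equation}
The function $e=F(\zeta)q$ is the Galerkin error for the form $a$, so $\|e\|_\zeta\le Cm_\zeta\|q\|$ by C\'ea's lemma. Applying \eqref{appz} also to $w=(\bar\zeta+A)^{-1}e$, we get
\[
\|e\|^2=a(e,w)=a(e,w-\Ih w)\le Cm_\zeta^2\|q\|\|e\|.\qedhere
\]
\end{proof}

The time discretization is handled by a scalar estimate that is uniform in the eigenvalue and in the partition.

\begin{lemma}\label{time}
Let $\lambda>0$ and $e_\lambda(t,s)=e^{-\lambda(t-s)}\mathbf 1_{\{s\le t\}}$. The difference $d_\lambda=e_\lambda^k-e_\lambda$ satisfies $|d_\lambda|\le1$ and
\[
\int_0^T|d_\lambda(t,s)|\,dt\le3k\quad\text{for all }s,\qquad
\int_0^T|d_\lambda(t,s)|\,ds\le3k\quad\text{for a.e. }t.
\]
\end{lemma}

\begin{proof}
Both kernels take values in $[0,1]$. Fix $s\in I_m$ and put $d=d_\lambda(\cdot,s)$. We have $e_\lambda(t,s)+\lambda\int_0^te_\lambda(t',s)\,dt'=\mathbf 1_{\{s\le t\}}$. Comparing this with \eqref{mass}, we find for a.e.\ $t\in I_n$ that
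\[
d(t)+\lambda\int_0^td(t')\,dt'=q(t):=\mathbf 1_{(t_{m-1},s)}(t)-\lambda(t_n-t)w^n.
\]
Here $\|q\|_{L^1(0,T)}\le k+\frac k2\sum_n\lambda k_nw^n\le\frac32k$. The solution of this Volterra equation is
\[
d(t)=q(t)-\lambda\int_0^te^{-\lambda(t-t')}q(t')\,dt',
\]
so $\|d\|_{L^1(0,T)}\le2\|q\|_{L^1(0,T)}\le3k$. The bound for the integral in $s$ follows by reversing time and reflecting the partition.
\end{proof}

\begin{proposition}\label{ops}
For $f\in\Mc$ and $g\in L^2(\Omega_T)$,
\begin{align}
\|(S-S_{hk})f\|_2&\le C(h+k^{1/2})\|f\|_\Mc,\label{op1}\\
\|(S-S_{hk})g\|_2+\|(S^*-S_{hk}^*)g\|_2&\le C\varrho\|g\|_2,\label{op2}\\
\|(S^*S-S_{hk}^*S_{hk})f\|_\infty&\le C\varrho\|f\|_\Mc.\label{op3}
\end{align}
If $g\in W^{1,1}(0,T;L^2(\Omega))$, then also
\begin{equation}\label{op4}
\|(S^*-S_{hk}^*)g\|_\infty\le C\varrho\big(\|g(0)\|+\|\partial_tg\|_1\big).
\end{equation}
\end{proposition}

\begin{proof}
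Define $S_h$ like $S$, with $e^{-tA_h}\Ph$ in place of $e^{-tA}$. We compare $S$ with $S_h$, and then $S_h$ with $S_{hk}$.

\emph{Space error.} The operator $S-S_h$ is convolution with $E(t)=e^{-tA}-e^{-tA_h}\Ph$, extended by zero to $t<0$. The Fourier transform of $E$ is $F(i\nu)$. For $\|v\|=1$, Plancherel's theorem, Lemma \ref{res} and $\eps\le Ch^\beta$ give
\[
\int_0^\infty\|E(t)v\|^2dt
\le C\int_0^{h^{-2}}\big(h^4+h^{4\beta}\nu^{2\beta-2}\big)\,d\nu+C\int_{h^{-2}}^\infty\nu^{-2}\,d\nu\le Ch^2.
\]
In the last step we used $\beta>\frac12$, so that the term containing $h^{4\beta}$ integrates to $h^2/(2\beta-1)$. Hence $\|(S-S_h)f\|_2\le Ch\|f\|_\Mc$. Plancherel's theorem also gives $\|(S-S_h)g\|_2\le C\eps^2\|g\|_2$.

Next put $H(t)=A^{-1}e^{-tA}-A_h^{-1}e^{-tA_h}\Ph$, so that $H(0)=F(0)$. For $t>0$ let $\Gamma$ be the boundary of $\{\zeta\in\Sigma:|\zeta|\ge1/t\}$, oriented upwards. Laplace inversion gives
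\[
H(t)=F(0)-\int_0^tE(s)\,ds=F(0)-\frac1{2\pi i}\int_\Gamma e^{\zeta t}F(\zeta)\,\frac{d\zeta}\zeta.
\]
The integral $\int_\Gamma|e^{\zeta t}|\,|d\zeta|/|\zeta|$ is finite and independent of $t$. Therefore $\|H(t)\|\le C\eps^2$ for all $t\ge0$. From
\[
\int_{\max\{t,s\}}^Te^{-\lambda(t'-t)}e^{-\lambda(t'-s)}\,dt'
=\frac{e^{-\lambda|t-s|}-e^{-\lambda(2T-t-s)}}{2\lambda}
\]
we obtain
\[
(S^*S-S_h^*S_h)f(t)=\frac12\int_{[0,T]}\big(H(|t-s|)-H(2T-t-s)\big)\,df(s).
\]
In the situation of \eqref{op4} we have $g(t)=f_g([0,t])$ with $f_g=g(0)\delta_0+\partial_tg\,dt$, and in the same way
\[
(S^*-S_h^*)g(t)=\int_{[0,T]}\big(H((s-t)^+)-H(T-t)\big)\,df_g(s).
\]
These two expressions have norms at most $C\eps^2\|f\|_\Mc$ and $C\eps^2\|f_g\|_\Mc$.

\emph{Time error.} In an orthonormal eigenbasis of $A_h$, the operator $S_{hk}-S_h$ is diagonal with kernels $d_\lambda$. Lemma \ref{time} gives $\int_0^T|d_\lambda(t,s)|^2dt\le3k$, whence $\|(S_{hk}-S_h)f\|_2\le(3k)^{1/2}\|f\|_\Mc$. Schur's test gives
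\begin{equation}\label{schur}
\|(S_{hk}-S_h)g\|_2\le3k\|g\|_2.
\end{equation}
The maps $f\mapsto(S_{hk}^*S_{hk}-S_h^*S_h)f$ and $f_g\mapsto(S_{hk}^*-S_h^*)g$ are diagonal as well, with kernels
\[
\int_0^T\big(d_\lambda(t',t)e_\lambda^k(t',s)+e_\lambda(t',t)d_\lambda(t',s)\big)\,dt'
\qquad\text{and}\qquad\int_s^Td_\lambda(t',t)\,dt'.
\]
These are bounded in modulus by $6k$ and $3k$ for all $t$, $s$ and $\lambda$.

Adding the space and time errors, and taking adjoints for the second term of \eqref{op2}, proves all four estimates.
\end{proof}

Two auxiliary facts show that the piecewise constant control does not limit the accuracy of the co-state. The proof of the second adapts the known principle that taking the positive part preserves a bound on the total mass of the Hessian; see Savar\'e \cite{Sa}.

\begin{lemma}\label{pc}
For $q\in L^2(\Omega_T)$ and $v\in D(A)$,
\begin{align}
\|Sq\|_2&\le C\big(\|\hh(q-\Pi_hq)\|_2+\|\Pi_hq\|_{L^2(L^1)}\big),\label{weak}\\
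\|\Pi_hP(v)-P(\Pi_hv)\|_{L^1(\Omega)}&\le Ch^2\|Av\|.\label{gap}
\end{align}
\end{lemma}

\begin{proof}
With $z=S^*g$ we have $(Sq,g)_{\Omega_T}=(q-\Pi_hq,z-\Pi_hz)_{\Omega_T}+(\Pi_hq,z)_{\Omega_T}$. So \eqref{weak} follows from the Poincar\'e inequality, \eqref{W21} and \eqref{reg1}.

For \eqref{gap}, note that $2P(x)=u_a+u_b+|x-u_a|-|x-u_b|$ and
\[
\int_K|w|-\Big|\int_Kw\Big|=2\min\Big\{\int_Kw^+,\int_K(-w)^+\Big\}.
\]
It is therefore enough to show, for $w=v-a$ with $a\in\mathbb R$, that
\begin{equation}\label{gap2}
\sum_K\min\Big\{\int_Kw^+,\int_K(-w)^+\Big\}\le Ch^2\|Av\|.
\end{equation}
Let $G$ be a smooth convex function with $G=0$ on $(-\infty,0]$, $0\le G'\le1$ and bounded $G''$. Since $v\in W^{2,1}(\Omega)\cap H^1(\Omega)$, we have $G(\pm w)\in W^{2,1}(\Omega)$ and
\[
|D^2G(\pm w)|\le|D^2v|+G''(\pm w)|\nabla v|^2.
\]
The function $G'(w)-G'(-a)$ lies in $H_0^1(\Omega)$ and has modulus at most one. Hence
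\[
\int_\Omega G''(w)|\nabla v|^2=(Av,G'(w)-G'(-a))\le\|Av\|_{L^1(\Omega)}.
\]
The same argument applies to $-v$ and $-a$. With \eqref{W21} we get $\|D^2G(\pm w)\|_{L^1(\Omega)}\le C\|Av\|$, where $C$ does not depend on $G$ or $a$.

On each $K$ choose the sign for which $\pm w\le0$ on a set of measure at least $|K|/2$. Both $G(\pm w)$ and its gradient vanish a.e.\ on that set. Any $\varphi\in W^{1,1}(K)$ vanishing on such a set satisfies
\[
\|\varphi\|_{L^1(K)}\le3\|\varphi-\Pi_h\varphi\|_{L^1(K)}\le Ch_K\|\nabla\varphi\|_{L^1(K)}.
\]
Two applications give $\int_KG(\pm w)\le Ch_K^2\|D^2G(\pm w)\|_{L^1(K)}$ for the chosen sign. Sum over $K$ and let $G(x)\to x^+$ uniformly to obtain \eqref{gap2}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $(y,u,\phi)$ solve \eqref{opt}. Let $(Y,U,\Phi)$ solve \eqref{dopt} on a fixed shape-regular mesh with an arbitrary time partition. Then
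\begin{align}
\|y-Y\|_2&\le CM(h+k^{1/2}),\label{m1}\\
\|u-U\|_2&\le CM(h+k),\label{m2}\\
\|\phi-\Phi\|_2+\|u-\tU\|_2&\le CM(\eps^2+k).\label{m3}
\end{align}
If $y_d\in W^{1,1}(0,T;L^2(\Omega))$, then in addition
\begin{equation}\label{m4}
\|\phi-\Phi\|_\infty+\|u-\tU\|_\infty\le C\big(M+\|y_d(0)\|+\|\partial_ty_d\|_1\big)(\eps^2+k).
\end{equation}
Here $\eps^2\le Ch^{2\beta}$ in general, and $\eps^2\le Ch^2$ under \eqref{graded}.
\end{theorem}

\begin{proof}
Put $v=-\phi/\Lambda$ and $\hat u=P(\Pi v)$. We first show that
\begin{equation}\label{hat}
\|u-\hat u\|_2\le CM(h+k),\qquad\|S_{hk}(u-\hat u)\|_2\le CM(h^2+k).
\end{equation}
Write $u-\hat u=q_1+q_2$ with $q_1=P(v)-P(\Pi_hv)$ and $q_2=P(\Pi_hv)-P(\Pi v)$. By \eqref{regphi},
\[
\|q_1\|_2\le\|v-\Pi_hv\|_2\le CMh,\qquad\|q_2\|_2\le\|v-\Pi_kv\|_2\le CMk.
\]
This gives the first bound. By \eqref{gap} and \eqref{regphi}, $\|\Pi_hq_1\|_{L^2(L^1)}\le CMh^2$, so \eqref{weak} yields $\|Sq_1\|_2\le CMh^2$. Thus $\|S(u-\hat u)\|_2\le CM(h^2+k)$. By \eqref{op2} and \eqref{rho}, replacing $S$ by $S_{hk}$ costs at most $CM(h+k)^2$. This proves \eqref{hat}.

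For a control $w$ set $\Phi(w)=S_{hk}^*(S_{hk}(\mu+w)-y_d)$. Then
\begin{equation}\label{unc}
\phi-\Phi(u)=(S^*S-S_{hk}^*S_{hk})(\mu+u)-(S^*-S_{hk}^*)y_d,
\end{equation}
so $\|\phi-\Phi(u)\|_2\le CM\varrho$ by \eqref{op2} and \eqref{op3}. With \eqref{hat} and Lemma \ref{stab} we also get $\|\phi-\Phi(\hat u)\|_2\le CM\varrho$.

Since $\hat u-U$ is piecewise constant, \eqref{mono} and \eqref{dopt} imply
\[
\Lambda\|\hat u-U\|_2^2\le(\Phi-\phi,\hat u-U)_{\Omega_T}
=(\Phi(\hat u)-\phi,\hat u-U)_{\Omega_T}-\|S_{hk}(\hat u-U)\|_2^2.
\]
Hence $\|\hat u-U\|_2\le CM\varrho$. Together with \eqref{hat} and \eqref{rho}, this proves \eqref{m2} and
\[
\|S_{hk}(u-U)\|_2+\|S_{hk}^*S_{hk}(u-U)\|_\infty\le CM\varrho.
\]
Finally,
\begin{align}
y-Y&=(S-S_{hk})(\mu+u)+S_{hk}(u-U),\notag\\
\phi-\Phi&=\phi-\Phi(u)+S_{hk}^*S_{hk}(u-U).\label{split}
\end{align}
The first identity and \eqref{op1} give \eqref{m1}. The second gives \eqref{m3}, because $|u-\tU|\le|\phi-\Phi|/\Lambda$. It gives \eqref{m4} if \eqref{unc} is estimated by \eqref{op3} and \eqref{op4}.
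\end{proof}

\begin{remark}
In \cite{Sh} the co-state is approximated by the function $\Phi_h$ that is continuous and piecewise linear in time with $\Phi_h(t_n)=\Phi^{n+1}$. The bounds \eqref{m3} and \eqref{m4} hold for $\phi-\Phi_h$ too. Indeed, $\|\Phi_h-\Phi\|\le\|\Phi^n-\Phi^{n+1}\|$ on $I_n$. By \eqref{dadj} and Lemma \ref{stab}, this gives $\|\Phi_h-\Phi\|_2\le2k\|Y-y_d\|_2\le CMk$. Since $\phi$ is continuous in time and $\phi(T)=0$, it also gives $\|\Phi_h-\Phi\|_\infty\le2\|\phi-\Phi\|_\infty$.
\end{remark}

\begin{remark}
On a convex polygon, \eqref{dec} holds with $\psi=0$ and $\kappa=0$. The same proof then gives Theorem \ref{main} with $\eps=h$.
\end{remark}

\section{A posteriori error estimates}

For $v_h\in\Wh$ and $w\in H_0^1(\Omega)$ define the residual
\[
\Rc(v_h;w)=(A_hv_h,w)-(\nabla v_h,\nabla w),
\]
which vanishes for $w\in\Wh$. With $[\partial_nv_h]$ denoting the jump of the normal derivative, we introduce the seminorms
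\[
\eta_0(v_h)=\Big(\|\hh^2A_hv_h\|^2+\sum_{e\in\mathcal E_h}h_e^3\|[\partial_nv_h]\|_{L^2(e)}^2\Big)^{1/2},
\qquad\eta_1(v_h)=|\Rc(v_h;\psi)|,
\]
and $\eta=\eta_0+\eta_1$. The first is the usual $L^2$-estimator for convex domains. The second is computable because $\psi$ is explicit.

In this section $f=\mu+U$, so that $Y=S_{hk}f$. Put
\[
p=\frac2{2-\beta},\qquad\osc=\|\hh(I-\Ph)f\|_\Mc,\qquad B(t)=\Ph f((t,t_n])\quad\text{for }t\in I_n.
\]
The estimators are
\begin{align*}
\xi_1&=\osc+\|B\|_2+\|\kk A_hY\|_2+\|\eta_0(Y)\|_{L^2(0,T)}+\|\eta_1(Y)\|_{L^p(0,T)},\\
\xi_2&=\eps\osc+\|B\|_1+\|\kk\hh A_hY\|_2+\|\kk\nabla Y\|_2+\|\eta(Y)\|_{L^1(0,T)},\\
\xi_3&=\eps\|\hh(I-\Ph)y_d\|_2+\|\kk(Y-\Ph y_d-A_h\Phi)\|_2+\|\eta(\Phi)\|_{L^2(0,T)},\\
\xi_4&=\|\hh(\tU-\Pi_h\tU)\|_2+\|\Pi_h\tU-U\|_{L^2(L^1)},
\end{align*}
and $\xi=\xi_2+\xi_3+\xi_4$. They involve only the data, the grids and the discrete solution.

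\begin{lemma}\label{resid}
We have
\[
\|Sf-Y\|_2\le C\xi_1,\qquad\|S^*(Sf-Y)\|_2\le C\xi_2,\qquad\|S^*(Y-y_d)-\Phi\|_2\le C\xi_3.
\]
\end{lemma}

\begin{proof}
For $w\in D(A)$, the decomposition \eqref{dec} gives $\Rc(v_h;w)=\Rc(v_h;w_R-\Ih w_R)+\kappa(w)\Rc(v_h;\psi)$. Integration by parts on each triangle and the interpolation and trace estimates for $w_R\in H^2(\Omega)$ yield
\begin{equation}\label{r1}
|\Rc(v_h;w)|\le C\eta_0(v_h)\|Aw\|+\eta_1(v_h)|\kappa(w)|\le C\eta(v_h)\|Aw\|.
\end{equation}
Every $w\in H_0^1(\Omega)$ has a quasi-interpolant $w_h\in\Wh$ with $\|\hh^{-1}(w-w_h)\|+\|\nabla w_h\|\le C\|\nabla w\|$ \cite{SZ}. Subtracting it, we get for $q\in L^2(\Omega)$
\begin{align}
|(A_hv_h,w)|&\le C(\|\hh A_hv_h\|+\|\nabla v_h\|)\|\nabla w\|,\label{r2}\\
|((I-\Ph)q,w)|&\le C\|\hh(I-\Ph)q\|\,\|\nabla w\|.\label{r3}
\end{align}
If $w\in D(A)$, we may subtract $\Ih w$ instead, and \eqref{int} gives
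\begin{equation}\label{r4}
|((I-\Ph)q,w)|\le C\eps\|\hh(I-\Ph)q\|\,\|Aw\|.
\end{equation}

Let $z=S^*g$, so that $g=-\partial_tz+Az$ and $z(T)=0$. Summation by parts gives
\[
(Sf-Y,g)_{\Omega_T}=\langle f,z\rangle-\sum_n(Y^n-Y^{n-1},z(t_{n-1}))-(\nabla Y,\nabla z)_{\Omega_T}.
\]
Insert \eqref{scheme}, write $z(t)-z(t_{n-1})$ as an integral of $\partial_tz$, and use Fubini's theorem. The result is
\begin{equation}\label{ident}
\begin{split}
(Sf-Y,g)_{\Omega_T}={}&\langle(I-\Ph)f,z\rangle+(B,\partial_tz)_{\Omega_T}\\
&-\sum_n\int_{I_n}(t_n-t)(A_hY^n,\partial_tz)\,dt+\int_0^T\Rc(Y;z)\,dt.
\end{split}
\end{equation}
We estimate the first term by \eqref{r3} and the next two by the Cauchy--Schwarz inequality. For the last we use the first inequality of \eqref{r1} and the fact that $p$ is conjugate to $2/\beta$. By \eqref{reg1}, the total is at most $C\xi_1\|g\|_2$. This is the first claim.

For the second claim, apply \eqref{ident} with $Sg$ in place of $g$, so that $z=S^*Sg$. We now use \eqref{r4} for the first term, $\|B\|_1\|\partial_tz\|_\infty$ for the second, \eqref{r2} for the third and \eqref{r1} for the fourth. By \eqref{reg2}, the total is at most $C\xi_2\|g\|_2$.

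For the third claim let $z=Sg$. Summation by parts and \eqref{dadj} give
\begin{align*}
(S^*(Y-y_d)-\Phi,g)_{\Omega_T}={}&-((I-\Ph)y_d,z)_{\Omega_T}+\int_0^T\Rc(\Phi;z)\,dt\\
&+\sum_n\int_{I_n}(Y-\Ph y_d-A_h\Phi,z(t)-z(t_n))\,dt.
\end{align*}
We have $\|z-z(t_n)\|_{L^2(\Omega\times I_n)}\le k_n\|\partial_tz\|_{L^2(\Omega\times I_n)}$. So \eqref{r4}, \eqref{r1} and \eqref{reg1} bound the right-hand side by $C\xi_3\|g\|_2$.
\end{proof}

The passage from the linear equations to the control problem follows the approach of Kohls, R\"osch and Siebert \cite{KRS}.

\begin{theorem}\label{apost}
On a fixed shape-regular mesh and for any time partition,
\[
\|y-Y\|_2\le C(\xi_1+\xi),\qquad\|\phi-\Phi\|_2+\|u-\tU\|_2\le C\xi,
\]
and
\[
\big|\,\|u-U\|_2-\|\tU-U\|_2\,\big|\le C\xi.
\]
\end{theorem}

\begin{proof}
By \eqref{weak}, $\|S(\tU-U)\|_2\le C\xi_4$. Let $\tilde\phi=S^*(S(\mu+\tU)-y_d)$. Then
\[
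\tilde\phi-\Phi=S^*S(\tU-U)+S^*(Sf-Y)+\big(S^*(Y-y_d)-\Phi\big),
\]
so $\|\tilde\phi-\Phi\|_2\le C\xi$ by Lemma \ref{resid}. From \eqref{mono} we get
\[
\Lambda\|u-\tU\|_2^2\le(\Phi-\phi,u-\tU)_{\Omega_T}=(\Phi-\tilde\phi,u-\tU)_{\Omega_T}-\|S(u-\tU)\|_2^2.
\]
Hence $\|u-\tU\|_2\le C\xi$, which also implies the last assertion. The remaining bounds follow from $\phi-\tilde\phi=S^*S(u-\tU)$ and $y-Y=S(u-\tU)+S(\tU-U)+(Sf-Y)$.
\end{proof}

These bounds lose no order compared with \eqref{new}.

\begin{theorem}\label{rates}
If the mesh is quasi-uniform, then for any time partition
\[
\xi_1\le CM(h+k^{1/2}),\qquad\xi\le CM(h^{2\beta}+k),\qquad\|\tU-U\|_2\le CM(h+k).
\]
\end{theorem}

\begin{proof}
The last bound follows from \eqref{m2}, \eqref{m3} and \eqref{rho}. Below we use the inverse estimates $h\|A_hv_h\|\le C\|\nabla v_h\|$ and $h^2\|A_hv_h\|\le C\|v_h\|$.

\emph{The seminorms $\eta_0$ and $\eta_1$.} For $v_h\in\Wh$ put
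\[
\Theta(v_h)=h^\beta\|\nabla v_h\|^{1-\beta}\|A_hv_h\|^\beta,
\]
so that $ch\|A_hv_h\|\le\Theta(v_h)\le Ch^\beta\|A_hv_h\|$. Let $v=A^{-1}A_hv_h$ be the elliptic reconstruction of Makridakis and Nochetto \cite{MN}. Then $\Rc(v_h;w)=(\nabla(v-v_h),\nabla w)$, and $v_h$ is the Ritz projection of $v$. By \eqref{r2}, $\|\nabla v\|\le C\|\nabla v_h\|$. Thus \eqref{int} gives $\|\nabla(v-v_h)\|\le C\Theta(v_h)$. Testing the residual with edge bubble functions gives the standard bound \cite[Chapter 1]{Ve}
\[
\sum_{e\in\mathcal E_h}h_e\|[\partial_nv_h]\|_{L^2(e)}^2\le C\big(\|\nabla(v-v_h)\|^2+h^2\|A_hv_h\|^2\big).
\]
Since also $\Rc(v_h;\psi)=\Rc(v_h;\psi-\Ih\psi)$, we conclude that
\begin{equation}\label{etaT}
\eta_0(v_h)\le Ch\,\Theta(v_h),\qquad\eta_1(v_h)\le Ch^\beta\Theta(v_h).
\end{equation}

\emph{The estimators $\xi_1$ and $\xi_2$.} Let $Z$ be the image under $S_{hk}$ of a unit impulse at $s\in I_m$. For $t\in I_n$ with $n\ge m$ we have $\lambda e_\lambda^k(t,s)\le(t_n-t_{m-1})^{-1}\le|t-s|^{-1}$. Together with $\|Z(t)\|\le1$ and the inverse estimate, this gives
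\[
\|\nabla Z(t)\|^2\le\|A_hZ(t)\|\le\frac C{h^2+|t-s|},\qquad
\Theta(Z(t))\le Ch^\beta(h^2+|t-s|)^{-(1+\beta)/2}.
\]
We have $(1+\beta)/2<1$, whereas $p(1+\beta)/2>1$ because $\beta>\frac12$. Integration therefore yields
\[
\|\Theta(Z)\|_{L^1(0,T)}\le Ch^\beta,\qquad\|\Theta(Z)\|_{L^p(0,T)}\le Ch^{1-\beta},\qquad\|\Theta(Z)\|_{L^2(0,T)}\le C.
\]
Insert these bounds in \eqref{etaT}, and apply Minkowski's inequality to the seminorms $\eta_0$ and $\eta_1$. Since $\|f\|_\Mc\le CM$, we obtain
\[
\|\eta_0(Y)\|_{L^2(0,T)}+\|\eta_1(Y)\|_{L^p(0,T)}\le CMh,\qquad\|\eta(Y)\|_{L^1(0,T)}\le CMh^{2\beta}.
\]
Clearly $\osc\le CMh$. From $\|B(t)\|\le|f|(I_n)$ on $I_n$ we get $\|B\|_1\le CMk$ and $\|B\|_2\le CMk^{1/2}$. Lemma \ref{stab} and the inverse estimate give
\[
\|\kk A_hY\|_2\le CMk^{1/2},\qquad\|\kk\hh A_hY\|_2+\|\kk\nabla Y\|_2\le CMk.
\]
As $\eps h\le Ch^{2\beta}$, the bounds for $\xi_1$ and $\xi_2$ follow.

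\emph{The estimators $\xi_3$ and $\xi_4$.} Lemma \ref{stab} gives $\|A_h\Phi\|_2\le CM$, and \eqref{etaT} gives $\eta(\Phi)\le Ch^{2\beta}\|A_h\Phi\|$. Hence $\xi_3\le CM(h^{2\beta}+k)$. The first term of $\xi_4$ is at most $h\|\tU-U\|_2\le CMh(h+k)$. The second is the norm of
\[
\Pi_h\tU-U=\Pi_hP(-\Phi/\Lambda)-P(-\Pi_h\Phi/\Lambda).
\]
Replacing $\Phi$ by $\phi$ changes this norm by at most $C\|\phi-\Phi\|_2$. So \eqref{gap}, \eqref{regphi} and \eqref{m3} bound it by $CM(h^{2\beta}+k)$.
\end{proof}

\begin{remark}
With $L^2(0,T)$ in place of $L^p(0,T)$ in $\xi_1$, the proof above would give only the order $h^\beta$ for the state. Theorems \ref{apost} and \ref{rates} also show that, for fixed data on quasi-uniform meshes, $\|\tU-U\|_2/\|u-U\|_2\to1$ whenever $h^{2\beta}+k=o(\|u-U\|_2)$. We do not claim local efficiency of the estimators.
\end{remark}

\section{Examples and sharpness}

The following examples satisfy all the assumptions on the data made in \cite{Sh}. In this section the constants may also depend on $u_a$ and $u_b$.

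\begin{theorem}\label{lower}
Fix $\Omega$, $T$, $\Lambda$ and $u_a<u_b$. The following statements hold for sufficiently small $h$ and $k$.
\begin{enumerate}
\item[(a)] For every shape-regular mesh and every time partition there is a unit impulse $\mu$ such that, with $y_d=0$,
\[
\|y-Y\|_2\ge c(h+k^{1/2}).
\]
\item[(b)] There is one set of data, independent of the grids, such that on all quasi-uniform meshes and quasi-uniform time partitions
\[
\|u-U\|_2\ge c(h+k),\qquad\|\phi-\Phi\|_2\ge c(h^{2\beta}+k).
\]
Here $\Phi$ is the discrete co-state of \eqref{dopt}, which is piecewise constant in time.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) It suffices to give one example for each of the two terms. A largest triangle contains a disc of radius $ch$. Rescale to this disc a fixed nonzero test function that is orthogonal to all affine functions. After normalization we obtain $\sigma\perp\Wh$ with $\|\sigma\|=1$ and $\|\nabla\sigma\|\le C/h$. For $\mu=\sigma\delta_0$, the inequality $e^{-x}\ge1-x$ and the bounds on $u$ give
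\[
(y(t)-Y(t),\sigma)=(e^{-tA}\sigma,\sigma)+(Su(t),\sigma)\ge1-Cth^{-2}-Ct.
\]
This is at least $\frac12$ for $0<t<ch^2$, so $\|y-Y\|_2\ge ch$.

Next let $\sigma$ be a normalized first eigenfunction of $A$, let $s$ be the midpoint of a longest interval $I_n$, and take $\mu=\sigma\delta_s$. Then $(y(t),\sigma)$ is the sum of $\mathbf 1_{\{t\ge s\}}$ and a function with Lipschitz constant at most $C$. Since $(Y(t),\sigma)$ is constant on $I_n$, we get $\|y-Y\|_2\ge\frac12k^{1/2}-Ck^{3/2}$.

(b) Fix $x_*\in\Omega$ with $r(x_*)<r_0$. Then $\psi(x_*)>0$ and $\nabla\psi(x_*)\ne0$. Choose $b\ne0$ with $-bT\psi(x_*)/(2\Lambda)\in(u_a,u_b)$, and put
\[
\phi=b(T-t)\psi,\qquad u=P(-\phi/\Lambda),\qquad y=0.
\]
This triple solves \eqref{opt} for the data $y_0=0$, $\sigma=-u$, $\tau=dt$ and $y_d=\partial_t\phi-A\phi$.

Near $(x_*,T/2)$ the control is smooth, and $|\nabla u|$ and $|\partial_tu|$ are bounded away from zero. On each prism $K\times I_n$ in that neighbourhood, Taylor's formula shows that the $L^2$-distance of $u$ from the constants is at least
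\[
|K\times I_n|^{1/2}\big(c(h+k)-C(h+k)^2\big).
\]
These prisms have total volume at least $c$, so $\|u-U\|_2\ge c(h+k)$. Since $\phi$ is linear in $t$, we also have
\begin{equation}\label{lowk}
\|\phi-\Phi\|_2\ge\|\phi-\Pi_k\phi\|_2\ge ck.
\end{equation}

For the term $h^{2\beta}$ we adapt the energy argument for the elliptic pollution effect, cf.\ \cite{ERW}. Let $\psi_h\in\Wh$ be the Ritz projection of $\psi$. Let $e=\phi+S_h^*y_d$ be the error of the spatially discrete backward problem. Then $e(T)=0$ and $-(\partial_te,\psi_h)+(\nabla e,\nabla\psi_h)=0$. Using the orthogonality of $\nabla(\psi-\psi_h)$ to $\nabla\Wh$, we rewrite this as
\[
-(\partial_te,\psi_h)+(e,A\psi)=(\nabla e,\nabla(\psi-\psi_h))=b(T-t)\|\nabla(\psi-\psi_h)\|^2.
\]
Multiplication by $t$ and integration by parts give
\[
\int_0^T(e,\psi_h+tA\psi)\,dt=\frac{bT^3}6\|\nabla(\psi-\psi_h)\|^2.
\]
The triangle at the corner with an edge on $\theta=0$ contains a sector $0<r<ch$, $0<\theta<\theta_0$, where $\theta_0>0$ is fixed. There $\nabla\psi_h$ is constant, so $\|\nabla(\psi-\psi_h)\|\ge ch^\beta$ by homogeneity. Since $\|\psi_h\|\le C$, it follows that $\|e\|_2\ge ch^{2\beta}$.

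It remains to pass to the coupled problem. As $\mu+u=0$, we have $\Phi(u)=-S_{hk}^*y_d$, and the adjoint of \eqref{schur} gives $\|e\|_2\le\|\phi-\Phi(u)\|_2+Ck$. The function $\hat u$ from the proof of Theorem \ref{main} satisfies $\|\hat u-U\|_2\le\|\phi-\Phi\|_2/\Lambda$. Hence \eqref{split} and \eqref{hat} yield
\[
ch^{2\beta}\le\|e\|_2\le C\|\phi-\Phi\|_2+C(h^2+k).
\]
For small $h$ the term $Ch^2$ is absorbed on the left, and $k\le C\|\phi-\Phi\|_2$ by \eqref{lowk}. Thus $h^{2\beta}+k\le C\|\phi-\Phi\|_2$.
\end{proof}

\begin{remark}
Orders near $0.65$ are reported for all three variables in \cite[Table 1]{Sh}. The reference state and co-state of that test are multiples of $\sin(\pi|x|^2)$, which does not vanish on $\partial\Omega$, and the reference co-state is not zero at $t=T$. These functions do not solve \eqref{opt}, so the table does not conflict with Theorem \ref{main}.
\end{remark}

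\begin{thebibliography}{99}

\bibitem{ARW} T.~Apel, A.~R\"osch and G.~Winkler, Optimal control in non-convex domains: a priori discretization error estimates, \emph{Calcolo} 44 (2007), 137--158.

\bibitem{CLTW} P.~Chatzipantelidis, R.~D.~Lazarov, V.~Thom\'ee and L.~B.~Wahlbin, Parabolic finite element equations in nonconvex polygonal domains, \emph{BIT} 46 (2006), S113--S143.

\bibitem{ERW} H.~Egger, U.~R\"ude and B.~Wohlmuth, Energy-corrected finite element methods for corner singularities, \emph{SIAM J. Numer. Anal.} 52 (2014), 171--193.

\bibitem{FM} H.~Fujita and A.~Mizutani, On the finite element method for parabolic equations, I: approximation of holomorphic semi-groups, \emph{J. Math. Soc. Japan} 28 (1976), 749--771.

\bibitem{GH} H.~Gao and Y.~Huang, Optimal local error estimates for finite element methods with measure-valued sources, arXiv:2603.08396 (2026).

\bibitem{Gong} W.~Gong, Error estimates for finite element approximations of parabolic equations with measure data, \emph{Math. Comp.} 82 (2013), 69--98.

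\bibitem{GL} W.~Gong and D.~Liang, Analysis and approximation to parabolic optimal control problems with measure-valued controls in time, \emph{ESAIM Control Optim. Calc. Var.} 31 (2025), article 2.

\bibitem{Gr} P.~Grisvard, \emph{Singularities in Boundary Value Problems}, Masson, Paris, 1992.

\bibitem{KRS} K.~Kohls, A.~R\"osch and K.~G.~Siebert, A posteriori error analysis of optimal control problems with control constraints, \emph{SIAM J. Control Optim.} 52 (2014), 1832--1861.

\bibitem{LML} K.~N.~Le, W.~McLean and B.~Lamichhane, Finite element approximation of a time-fractional diffusion problem in a non-convex polygonal domain, arXiv:1602.00040 (2016).

\bibitem{MN} C.~Makridakis and R.~H.~Nochetto, Elliptic reconstruction and a posteriori error estimates for parabolic problems, \emph{SIAM J. Numer. Anal.} 41 (2003), 1585--1594.

\bibitem{MV} D.~Meidner and B.~Vexler, A priori error estimates for space-time finite element discretization of parabolic optimal control problems, Parts I and II, \emph{SIAM J. Control Optim.} 47 (2008), 1150--1177 and 1301--1329.

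\bibitem{MR} C.~Meyer and A.~R\"osch, Superconvergence properties of optimal control problems, \emph{SIAM J. Control Optim.} 43 (2004), 970--985.

\bibitem{Sa} G.~Savar\'e, On the regularity of the positive part of functions, \emph{Nonlinear Anal.} 27 (1996), 1055--1074.

\bibitem{SZ} L.~R.~Scott and S.~Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990), 483--493.

\bibitem{Sh} P.~Shakya, Error analysis for parabolic optimal control problems with measure data in a nonconvex polygonal domain, arXiv:2112.06432 (2021).

\bibitem{SS1} P.~Shakya and R.~K.~Sinha, Finite element approximations of parabolic optimal control problem with measure data in time, \emph{Appl. Anal.} 100 (2021).

\bibitem{SS2} P.~Shakya and R.~K.~Sinha, A posteriori error analysis for finite element approximations of parabolic optimal control problems with measure data, \emph{Appl. Numer. Math.} 136 (2019), 23--45.

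\bibitem{SW} P.~Swierczynski and B.~Wohlmuth, Energy-corrected FEM and explicit time-stepping for parabolic problems, arXiv:1903.06809 (2019).

\bibitem{Ve} R.~Verf\"urth, \emph{A Posteriori Error Estimation Techniques for Finite Element Methods}, Oxford University Press, 2013.

\end{thebibliography}
\end{document}
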